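# Mean-field inference of Hawkes processes at the critical point

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-field estimator of a Hawkes process replaces the logarithm in the likelihood by a parabola. It was designed for intensities with small fluctuations and is expected to fail near criticality. We ask what it returns there. For well-connected networks with exponentially decaying kernels, we prove that it returns the true couplings divided by $1+r^2$, where $r$ is the fluctuation ratio. The relative error is inversely proportional to the total event rate, uniformly in the dimension and however large $r$ is. Rescaling the fit so that it predicts the observed number of events removes the factor. The parabola plays no special role: when $r$ is of order one, a broad class of convex contrasts, including wrong link functions, returns the same couplings up to a scalar. In fixed dimension, any record much longer than the relaxation time suffices. The cause is a Stein identity for the Gamma law, which the process satisfies one order beyond its diffusion limit.

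## 1 Introduction

Hawkes processes fitted to financial data often appear close to instability, although the interpretation of this finding is debated [2, 3]. It is therefore useful to know what a calibration method does in that regime.

Bacry, Gaïffas, Mastromatteo and Muzy [1] introduced a *mean-field* estimator, obtained by expanding the log-likelihood to second order around the average intensity. Their error bound is proportional to $r^2$, the variance of the intensity divided by its squared mean. Near criticality $r$ need not be small. The bound is then uninformative, and their simulations show the estimator deteriorating as the interactions grow.

We ask whether the network is actually lost in this regime. It is not: the bias becomes a single multiplicative factor, which can be read off the fit. For the couplings, the relevant small parameter is the inverse of the total event rate, whatever the value of $r$. We then show that the logarithm could have been replaced by many other concave functions, at the price of changing only the factor.

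Likelihood, least squares [4] and other unbiased estimating equations have a unified theory away from criticality [5]. The mean-field equation is biased and falls outside it. Near criticality, the intensity converges to a square-root diffusion [6], also in large homogeneous systems [7], and stationary Gamma limits are known for Markovian models [8]. Inference on the baseline and the branching ratio of a nearly unstable heavy-tailed process is studied in [9].

The closest results in spirit are those of Brillinger [10] and Li and Duan [11], used for spike trains in [12]. They show that a misspecified regression recovers the right direction if the regressors are Gaussian or, more generally, have linear conditional expectations given the true index. Hawkes regressors have neither property in general. Nor can one apply these results in the diffusion limit, where all regressors become collinear and the couplings cease to be identifiable. We need the next order, which we obtain from the classical Gamma Stein identity [13] and an integration by parts formula of the kind used in [14].

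Sec. 2 defines the model and the estimators. Sec. 3 states the results, Sec. 4 gives exact examples, and Sec. 5 concludes. The proofs are in the appendices.

## 2 The Hawkes process

### 2.1 Definition

We consider a stationary Hawkes process on $d$ nodes, with intensities
$$\lambda^i_t=\mu^i+\sum_{j=1}^d\int_{-\infty}^{t-}\Phi^{ij}(t-t')\,dN^j_{t'},\qquad \Phi^{ij}=\sum_q\alpha^{ij}_qf_q,\qquad \alpha_q^{ij}\ge0 .$$
The $f_q$ form a fixed finite family of probability densities on $\mathbb R_+$, bounded by $Ke^{-t/K}$ for some integer $K$. The process is a Poisson superposition of independent branching clusters [15].

Let $A^{ij}=\sum_q\alpha_q^{ij}$, let $1-\epsilon<1$ be the spectral radius of $A$, and let $\sigma=\sum_j\mu^j$. We assume the **Mixing Condition**
$$\textbf{(MC):}\qquad A^{ij}\le\frac Kd,\qquad \sum_{n=1}^K(A^n)^{ij}\ge\frac1{Kd},\qquad 0<\mu^i\le\frac{K\sigma}d\qquad\text{for all }i,j .$$
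Every fixed irreducible network satisfies (MC) for some $K$. So do dense networks of growing size, such as those with all $A^{ij}$ of order $1/d$.

### 2.2 Notations

- $\Lambda^j=\mathbb E\lambda^j_t$, and $L=\sum_j\Lambda^j$ is the total event rate.
- Inference is done node by node. We fix $i$ and set $x_t=\lambda^i_t/\Lambda^i$. The *fluctuation ratio* $r$ is defined by $r^2=\operatorname{Var}x_t$.
- The fit uses a fixed family of linearly independent probability densities $g_1,\dots,g_p$, also bounded by $Ke^{-t/K}$, and a set $O$ of at least $d/K$ nodes. The regressors, taken as observed on $[0,T]$, are
$$X_t^{jq}=\int_{-\infty}^{t-}g_q(t-t')\,dN^j_{t'},\qquad j\in O .$$
The model is *well specified* if $g=f$ and $O$ contains all nodes.
- $|w|$ and $|w|_1$ are the Euclidean and $\ell^1$ norms of a vector. $\|U\|_k$ is the $L^k$ norm of a random variable, and $\|U\|=\|U\|_2$.
- Constants, including those in $O(\cdot)$ and $\asymp$, depend only on $K$, the two kernel families, and the contrast or test function at hand. Except in Theorem 3, they do not depend on $d$.

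### 2.3 Contrast functions

Let $\bar\Lambda=N^i_T/T$. For a baseline $\theta^0$ and couplings $w$, both of arbitrary sign, put $\ell_t=(\theta^0+w\cdot X_t)/\bar\Lambda$. We study the minimizers of
$$\frac1T\int_0^TG(\ell_t)\,dt-\frac1{N^i_T}\int_0^TH(\ell_t)\,dN^i_t .\tag{1}$$
The likelihood corresponds to $G(\ell)=\ell$ and $H(\ell)=\log\ell$. Two quadratic choices are central.

- **Least squares (CF):** $G(\ell)=\ell^2/2$ and $H(\ell)=\ell$.
- **Mean field (MF):** $G(\ell)=\ell$ and $H(\ell)=(\ell-1)-(\ell-1)^2/2$. The minimizer is the estimator $\mathsf J^{-1}(2\boldsymbol k-\boldsymbol h)$ of [1].

We also define the **normalized mean-field estimator (NMF)**. It is the MF estimator divided by $T^{-1}\int_0^T\ell_t\,dt$, so that the fitted intensity integrates to $N_T^i$. In the notation of [1] this divisor is $\boldsymbol h^\top\boldsymbol\theta_{MF}/\bar\Lambda$, so it costs nothing to compute.

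As $T\to\infty$, the ergodic theorem turns (1) into
$$\mathcal R(\ell)=\mathbb E\,[G(\ell)-xH(\ell)],\qquad \ell\in\operatorname{span}(1,X_0).\tag{2}$$
For convex contrasts the minimizers converge almost surely whenever (2) has a unique minimizer. We write $w_{CF}$, $w_{MF}$, $w_{NMF}$ and $w_{G,H}$ for the limiting couplings. Least squares projects $\lambda^i$ on the regressors. Hence **in a well-specified model $w_{CF}$ is the true vector $(\alpha^{ij}_q)_{j,q}$.**

## 3 Inference near the critical point

### 3.1 The mean-field estimator

**Theorem 1.** *There are constants $\epsilon_0,C>0$ with the following property. If (MC) holds and $\epsilon\le\epsilon_0$, then $L\asymp\sigma/\epsilon$, $r^2\asymp1/\sigma$, and*
$$\big|(1+r^2)\,w_{MF}-w_{CF}\big|\le\frac CL\,|w_{CF}| .$$
*If moreover $L\ge C$, then*
$$|w_{NMF}-w_{CF}|\le\frac CL\,|w_{CF}| .$$

There is no restriction on $d$ or $\sigma$, so $r$ can be arbitrarily large. The theorem covers wrong kernels and unobserved nodes. It also gives, in this regime, the relation between MF and CF that was left open in [1].

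For instance, let $\Phi=(1-\epsilon)\Phi_c$ with $\Phi_c$ irreducible and critical, keep $\mu$ fixed, and fit the well-specified model. Let $u$ and $\tilde v$ be right and left Perron vectors of $\int\Phi_c$ with $\tilde v\cdot u=1$. The formulas of Appendix A give $r^2\to1/\kappa$ at every node, where
$$\kappa=\frac{2\,(\tilde v\cdot\mu)\;\tilde v^\top\big(\int t\,\Phi_c(t)\,dt\big)u}{\sum_j\tilde v_j^2u_j}.$$
As $\epsilon\to0$, the whole fitted network thus converges to $\frac\kappa{\kappa+1}\Phi_c$. The mean-field fit finds every edge with its correct relative weight, but reports a subcritical branching ratio $\kappa/(\kappa+1)$. The normalized fit converges to $\Phi_c$.

### 3.2 Other approximations of the likelihood

Let $V$ be a Gamma variable with mean $1$ and shape $\kappa$. We call $(G,H)$ *admissible* if:

1. $G$ and $H$ are smooth on $\mathbb R$, and each derivative is bounded by a polynomial;
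2. $G''\ge0\ge H''$, $G''-H''>0$, and $G'(a_0)=H'(a_0)>0$ for some $a_0$;
3. for every $\kappa>0$, the function $(a,s)\mapsto\mathbb E[G(a+sV)-VH(a+sV)]$ attains its minimum.

This function is strictly convex, and we denote by $s_\kappa$ the slope of its minimizer. At $(a_0,0)$ its gradient is $(0,-H'(a_0)/\kappa)$, so $s_\kappa>0$. Besides CF and MF, the class contains the following contrasts.

- **Mean field of any even order $m$.** Here $G(\ell)=\ell$ and $H$ is the Taylor polynomial of $\log$ at $1$. One has $-H''(1+t)=(1+mt^{m-1}+(m-1)t^m)/(1+t)^2>0$, and the leading term gives condition 3.
- **The likelihood with a softplus link:** $G(\ell)=\log(1+e^\ell)$ and $H=\log G$.
- **The logistic fit of a log-linear model** [16], averaged over its dummy points: $G(\ell)=\log(1+e^\ell)$ and $H(\ell)=-\log(1+e^{-\ell})$.

In the last two cases $G(\ell)-VH(\ell)$ grows like $\ell_++V\ell_-$, which gives condition 3.

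**Theorem 2.** *Let $(G,H)$ be admissible. Assume (MC), $1/K\le\sigma\le K$ and $d\epsilon\le K$. For $\epsilon$ below a constant, (2) has a unique minimizer, and there is a scalar $s$ such that*
$$|w_{G,H}-s\,w_{CF}|\le C\epsilon\,|w_{CF}| .$$
*If $\epsilon\to0$ and $r^2\to1/\kappa$, then $s\to s_\kappa$.*

The two extra assumptions say that $r$ is of order one and that the rate of each node is bounded below. They allow both fixed $d$ and large networks with $\epsilon\asymp1/d$.

### 3.3 Finite records

The process relaxes on the time scale $1/\epsilon$. Any much longer record suffices.

**Theorem 3.** *Under the assumptions of Theorem 2, fix $d$ and let $\epsilon\to0$ and $T\epsilon\to\infty$. With probability tending to one, (1) has a unique minimizer. Its couplings satisfy*
$$\hat w_{G,H}=s\,w_{CF}+O_P\big(\epsilon+(T\epsilon)^{-1/2}\big).$$
*The normalized mean-field couplings satisfy the same estimate with $s=1$.*

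### 3.4 Origin of the common factor

The following informal picture explains why a single factor appears. Near criticality all intensities follow one slow mode $V$, which has a Gamma law. The couplings are carried by small, fast fluctuations around this mode.

MF differs from CF by computing the covariance of the regressors at event times, that is, under the law weighted by $V$. This has two effects.

- A fast fluctuation has conditional variance proportional to $V$. The weighting multiplies its variance by $\mathbb EV^2=1+1/\kappa$.
- For the slow mode, the weighting raises the shape from $\kappa$ to $\kappa+1$ at fixed scale. This also multiplies the variance by $1+1/\kappa$.

For a general contrast, the agreement between the two effects is the Stein identity
$$\operatorname{Cov}(V,F(V))=\operatorname{Var}(V)\,\mathbb E[VF'(V)].$$
Lemma 3 below makes this precise.

## 4 Examples

**Homogeneous network.** Take $\Phi^{ij}(t)=(\alpha/d)\beta e^{-\beta t}$, $\mu^i=\sigma/d$ and a well-specified fit. The Markov process $S=\sum_jX^j$ decays at rate $\beta$ and jumps by $\beta$ with intensity $\sigma+\alpha S$. Stationarity gives
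$$\frac{d}{d\vartheta}\log\mathbb Ee^{\vartheta S}=\frac{\sigma(e^{\beta\vartheta}-1)}{\beta\vartheta-\alpha(e^{\beta\vartheta}-1)} .$$
Hence $r^2=\alpha^2\beta/(2\sigma)$ and $\mathbb E(x-1)^3=2(2+\alpha)r^4/(3\alpha)$. By symmetry the MF fit has the form $\ell=a+sx$. Its normal equations give $1/s=1-r^2+\mathbb E(x-1)^3/r^2$ and $\mathbb E\ell=1-sr^2$. The fitted branching ratios are therefore exactly
$$\alpha_{MF}=\frac{\alpha}{1+\frac{\alpha(4-\alpha)\beta}{6\sigma}},\qquad \alpha_{NMF}=\frac{\alpha}{1+\frac{2\alpha\beta}{3L}} .$$
Thus the order $1/L$ in Theorem 1 cannot be improved. For $\sigma=\beta/2$ and $\alpha=0.999$, one has $r\approx1$, $\alpha_{MF}\approx0.500$ and $\alpha_{NMF}\approx0.998$.

**Independent blocks.** The networks simulated in [1] consist of independent blocks. By Jensen's inequality, the minimizer of (2) gives no weight to regressors from other blocks. Theorems 1 and 2 then apply block by block.

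**Two slow modes.** The connectivity assumption in (MC) cannot be dropped. Let nodes 1 and 2 be independent copies of the one-dimensional model above, with $\alpha\to1$. Let node 3 receive couplings $p_1\ne p_2$ from them, with $p_1,p_2>0$ and $p_1+p_2=1$, and excite no node. For $i=3$ we have $x\to p_1V_1+p_2V_2$ in law and in moments, where $V_1,V_2$ are independent Gamma variables of the same shape $\kappa$.

Suppose that the MF couplings converged to $s$ times the true ones. The normal equations would then force $F=1-(2-a)x+sx^2$, for some $a$, to be centered and uncorrelated with each $V_k$. However,
$$\operatorname{Cov}(F,V_k)=\frac{p_k}{\kappa}\Big(a-2+2s+\frac{2sp_k}\kappa\Big).$$
Since $p_1\ne p_2$, this gives $s=0$ and $a=2$. Then $F=1$, which is not centered.

## 5 Conclusion and prospects

Small fluctuations are not needed for mean-field inference to recover a well-connected network. Near criticality the error of the quadratic expansion reduces to one scalar, which normalization removes. Many other contrasts also give the network up to a scalar.

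We make no claim of efficiency, and least squares remains consistent without any correction. When $r\asymp1$, the residual bias is of order $\epsilon$, so the normalized fit detects near-criticality but does not measure $\epsilon$ to relative accuracy. Two cases remain open. The likelihood with an exponential link violates our growth condition. Kernels with infinite mean lead to a slow mode that is not a square-root diffusion, and we do not expect a common factor there.

## Appendix A. The slow mode

The constants $c,C>0$ may change from line to line. We take $\epsilon$ as small as needed, in particular so that the rate $\gamma$ below is at most half of each decay rate $c$. Unless stated otherwise, $1/K\le\sigma\le K$. Let $\Psi=\sum_{n\ge1}\Phi^{*n}$, and let a hat denote the Laplace transform.

**Lemma 1.** *There are $\gamma\asymp\epsilon$, $u_i\asymp1$ and $v_j\asymp1/d$ such that $\hat\Phi(-\gamma)u=u$, $v^\top\hat\Phi(-\gamma)=v^\top$ and*
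$$\Psi^{ij}(t)=u_iv_je^{-\gamma t}+O(e^{-ct}/d).\tag{A.1}$$

*Proof.* We use the contour shift of renewal theory, with bounds uniform in $d$. For small $\gamma$ we have $(1+c\gamma)A\le\hat\Phi(-\gamma)\le(1+C\gamma)A$ entrywise. So $\hat\Phi(-\gamma)$ has spectral radius $1$ for some $\gamma\asymp\epsilon$. Normalize its right Perron vector by $\sum_ju_j=d$. The first two inequalities of (MC) give $u_i\asymp1$.

Put $Q^{ij}(z)=\hat\Phi^{ij}(z-\gamma)u_j/u_i$. The matrix $P=Q(0)$ is stochastic, and $\bar P=K^{-1}\sum_{n=1}^KP^n$ has entries $\asymp1/d$. Hence the invariant law satisfies $\pi_j\asymp1/d$.

We use the maximum row-sum norm. By Doeblin's bound, $I-\bar P$ has a bounded inverse on $\ker\pi^\top$. So does $I-P$, because $I-\bar P$ equals $I-P$ times a polynomial in $P$ of norm at most $K$. Thus $B(z)=I-Q(z)+\mathbf 1\pi^\top$ has a bounded inverse in a fixed disc around $0$. There
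$$(I-Q)^{-1}=B^{-1}+\frac{B^{-1}\mathbf 1\pi^\top B^{-1}}{1-\pi^\top B^{-1}\mathbf 1},\qquad 1-\pi^\top B^{-1}\mathbf 1=mz+O(z^2),$$
with $m=-\pi^\top Q'(0)\mathbf 1\asymp1$. In a smaller fixed disc, the only pole is therefore $0$, with residue $\mathbf 1\pi^\top/m$.

Let $\phi(z)=\max_q|\hat f_q(z-\gamma)|/\hat f_q(-\gamma)$. Then $\|Q(z)\|\le\phi(z)$ and $|Q^{ij}(z)|\le C\phi(z)/d$. Since the $f_q$ are densities, $\phi\le1-c$ on the part of a thin fixed strip $|\operatorname{Re}z|\le c'$ outside that disc. So $(I-Q)^{-1}$ has no other pole in the strip and is bounded on its boundary.

The transform of $e^{\gamma t}\Psi^{ij}(t)u_j/u_i$ is the $(i,j)$ entry of $Q+Q(I-Q)^{-1}Q$. The first term is the transform of a function that is $O(e^{-ct}/d)$. On the lines $\operatorname{Re}z=\pm c'$ the second is $O(\phi^2/d)$. The integral of $\phi^2$ along these lines is bounded by Plancherel's theorem, and $\phi\to0$ at infinity in the strip. Moving the inversion contour from $c'$ to $-c'$ gives (A.1), with $v_j=\pi_j/(mu_j)$. ∎

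Set $\Lambda_*=v\cdot\mu/\gamma$ and $\delta_j=v_j/\Lambda_*$. Since $\Lambda^i=\mu^i+\sum_j\mu^j\int\Psi^{ij}$,
$$\Lambda_*\asymp\frac1{d\epsilon},\qquad\Lambda^j=u_j\Lambda_*(1+O(\epsilon)),\qquad\delta_j\asymp\epsilon .$$

**Linear functionals.** Let $dM^j=dN^j-\lambda^jdt$ and $M_t(\varphi)=\sum_j\int_{-\infty}^{t-}\varphi^j(t-t')\,dM^j_{t'}$. We omit the time index when it is $0$. Then
$$\mathbb E[M(\varphi)M(\varphi')]=\sum_j\Lambda^j\int\varphi^j\varphi'^j .$$
The martingale representation [17] reads
$$\sum_j\int_{-\infty}^{t-}\zeta^j(t-t')(dN^j_{t'}-\Lambda^jdt')=M_t(\varphi),\qquad\varphi^j=\zeta^j+\sum_l\zeta^l*\Psi^{lj}.$$
We call $\zeta$ the *filter* and $\varphi$ the *kernel* of this variable. If $|\zeta^l(t)|\le b_le^{-ct}$, Lemma 1 gives
$$\varphi^j(t)=\zeta^j(t)+\chi(\zeta)v_je^{-\gamma t}+O\Big(\frac{|b|_1}de^{-ct}\Big),\qquad\chi(\zeta)=\sum_lu_l\int e^{\gamma t}\zeta^l(t)\,dt .\tag{A.2}$$

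A variable $z=1+M(\varphi)$ is *regular* if its filter satisfies $|\zeta^j(t)|\le C\epsilon e^{-ct}$ and $\Lambda_*\chi(\zeta)=1+O(\epsilon)$. Its kernel is then
$$\varphi^j(t)=(1+O(\epsilon))\,\delta_je^{-\gamma t}+O(\epsilon e^{-ct}).\tag{A.3}$$
Each $x^j=\lambda^j/\Lambda^j$ is regular. So is the *slow mode* $y$, defined by the kernel $\delta_je^{-\gamma t}$. Indeed, by the eigenvector equation for $v$, its filter is $\sum_l\delta_l\int_t^\infty e^{\gamma(t'-t)}\Phi^{lj}(t')\,dt'$, and (A.2) gives $\Lambda_*\chi=1$. We define $\kappa$ by
$$\frac1\kappa=\operatorname{Var}y=\frac1{2\gamma}\sum_j\delta_j^2\Lambda^j=(1+O(\epsilon))\,\frac{\sum_jv_j^2u_j}{2\,v\cdot\mu}\asymp1 .$$

## Appendix B. A Stein identity

Let $\Delta_{j,t}$ be the amount added to a regular variable $z$ by an independent cluster whose ancestor is at node $j$ and time $-t$. Its mean is $\varphi^j(t)$, where $\varphi$ is the kernel of $z$.

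**Lemma 2.** *For every integer $k\ge1$,*
$$\mathbb E|\Delta_{j,t}|^k\le C_k\,\epsilon^ke^{-\gamma t}\tau(t)^{k-1},\qquad\tau(t)=\min(1+t,1/\epsilon).\tag{B.1}$$
*Moreover $\|z\|_k\le C_k$ and $\|z-y\|_k\le C_k\sqrt\epsilon$.*

*Proof.* We have $|\Delta_{j,t}|\le C\epsilon W_j(t)$, where $W_j(t)$ is the sum of $e^{-c\,\cdot\,\text{age}}$ over the events of the cluster before time $0$. Put $m_k^j(t)=\mathbb EW_j(t)^k$. These functions are bounded, because the size of a subcritical cluster has all moments.

The variable $W_j(t)$ is $e^{-ct}$ plus a compound Poisson sum with cumulants $n_k^j=\sum_l\Phi^{lj}*m_k^l\le m_k^j$. Hence $m_k^j=n_k^j+P_k^j$, where $P_1^j=e^{-ct}$. For $k\ge2$, $P_k^j$ is a sum of products of at least two factors among $e^{-ct},n_1^j,\dots,n_{k-1}^j$. Each product has total order $k$, with $e^{-ct}$ counted as order one. Solving the linear equation gives
$$m_k^j=P_k^j+\sum_l\Psi^{lj}*P_k^l,\qquad\text{where}\quad\sum_l\Psi^{lj}(t)\le Ce^{-\gamma t}.$$
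Thus $m_1^j\le Ce^{-\gamma t}$. By induction $P_k^j\le Ce^{-2\gamma t}\tau^{k-2}$, and so $m_k^j\le Ce^{-\gamma t}\tau^{k-1}$. This proves (B.1).

For $k\ge2$ the $k$-th cumulant of $z$ is $\sum_j\mu^j\int\mathbb E\Delta_{j,t}^k\,dt=O(\epsilon/\gamma)=O(1)$. This bounds the moments of $z$, and in particular $\|\lambda^j\|_k\le C_k\Lambda_*$.

For $k\ge2$, the Burkholder–Rosenthal inequality [18] bounds the $k$-th moment of a compensated jump martingale by a constant times the $(k/2)$-th moment of its predictable variation plus the expected sum of the $k$-th powers of its jumps. With Minkowski's inequality it gives
$$\|M(\varphi)\|_k^k\le C_k\Big(\Lambda_*\sum_j\int|\varphi^j|^2\Big)^{k/2}+C_k\Lambda_*\sum_j\int|\varphi^j|^k.\tag{B.2}$$
By (A.3), the kernel of $z-y$ is $O(\epsilon^2e^{-\gamma t}+\epsilon e^{-ct})$. Inserting it in (B.2) proves the last claim. ∎

For $n=0,1$ write $[\varphi]_n=d^{-1}\sum_j\int(1+t)^n|\varphi^j(t)|\,dt$. The kernel of $z-y$ has $[\cdot]_0=O(\epsilon)$.

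**Lemma 3.** *Let $z=(z^1,\dots,z^n)$ be regular variables. Let $F$ be smooth with polynomially bounded derivatives, and put $F_0(t)=F(t,\dots,t)$. Then:*

*(a)* $\;|\mathbb E[M(\varphi)F(z)]|\le C[\varphi]_0$.

*(b)* $\;\mathbb EF(z)=\mathbb EF_0(y)+O(\epsilon)$.

*(c) If $\mathbb E[M(\varphi)z^k]=b$ for all $k$, then* $\;\mathbb E[M(\varphi)F(z)]=b\,\mathbb E[yF_0'(y)]+O(\epsilon[\varphi]_1)$.

*(d)* $\;\mathbb E[(y-1)F_0(y)]=\kappa^{-1}\,\mathbb E[yF_0'(y)]+O(\epsilon)$.

*Proof.* Given the earlier generations, the events of one generation, marked by their clusters, form a Poisson process. Apply Mecke's formula [19] to each generation and sum. Since the conditional rates of the generations add up to $\lambda^j$, we obtain
$$\mathbb E[M(\varphi)F(z)]=\sum_j\int_0^\infty\varphi^j(t)\,\mathbb E\big[\lambda^j_{-t}\{F(z+\Delta_{j,t})-F(z)\}\big]\,dt,\tag{B.3}$$
where the vector $\Delta_{j,t}$ is independent of $N$. By (B.1), $\mathbb E|\Delta_{j,t}|^k$ is $O(\epsilon)$ for $k\ge1$, and $O(\epsilon^2(1+t))$ for $k\ge2$.

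(a) The expectation under the integral in (B.3) is $O(\Lambda_*\epsilon)=O(1/d)$.

(b) Expand $F(z)$ around $(y,\dots,y)$. The linear terms are $O(\epsilon)$ by (a). The remainder is $O(\epsilon)$ by Lemma 2.

(c) Let $\varphi_k=O(\epsilon)$ be the kernel of $z^k$. By Taylor's formula, the expectation in (B.3) equals
$$\sum_k\varphi_k^j(t)\,\Lambda^j\,\mathbb E[x^j_{-t}\,\partial_kF(z)]+O\big(\Lambda_*\epsilon^2(1+t)\big).$$
The kernel of $x^j_{-t}-y_{-t}$ has $[\cdot]_0=O(\epsilon)$. The kernel of $y_{-t}-y_0$ has
$$[\cdot]_0=\frac2{d\gamma}\sum_l\delta_l(1-e^{-\gamma t})=O(\epsilon t).$$
So (a) and (b) give
$$\mathbb E[x^j_{-t}\,\partial_kF(z)]=\mathbb E[y\,\partial_kF(y,\dots,y)]+O(\epsilon(1+t)).$$
Insert this in (B.3), and use $\sum_j\Lambda^j\int\varphi^j\varphi^j_k=b$ and $\Lambda_*\epsilon\asymp1/d$.

(d) We have $dy=-\gamma(y-1)\,dt+\sum_j\delta_j\,dM^j$. Apply Itô's formula to a primitive of $F_0$ and use stationarity:
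$$\gamma\,\mathbb E[(y-1)F_0(y)]=\frac12\sum_j\delta_j^2\Lambda^j\,\mathbb E[x^jF_0'(y)]+O(d\Lambda_*\epsilon^3).$$
Replace $x^j$ by $y$ using (b), and divide by $\gamma$. ∎

## Appendix C. Proofs of Theorems 1 and 2

Put $Y=(X-\mathbb EX)/\Lambda^i$. The variable $w\cdot X$ has filter $\zeta_w^j=\sum_qw^{jq}g_q$, and we write $\chi(w)=\chi(\zeta_w)$. Its kernel satisfies $\zeta_w=\varphi_w-\varphi_w*\Phi$, and $\Phi(t)$ has Euclidean operator norm $O(e^{-ct})$. Young's inequality and the linear independence of the $g_q$ therefore give
$$|w|^2\le C\Lambda_*\|w\cdot Y\|^2.\tag{C.1}$$
Let $\bar x=1+w_{CF}\cdot Y$ be the orthogonal projection of $x$ on $\operatorname{span}(1,X)$.

**Lemma 4.** *The variable $\bar x$ is regular, and $|w_{CF}|\asymp d^{-1/2}$.*

*Proof.* Write $w=w_{CF}$. Let $w_0$ be the vector with equal entries such that $\chi(w_0)=u_i$. These entries are $\asymp1/d$, so $z_0=1+w_0\cdot Y$ is regular. Then $\|\bar x-z_0\|\le\|x-z_0\|\le C\sqrt\epsilon$. By (C.1), $|w-w_0|\le Cd^{-1/2}$, and hence $|w|_1\le C$.

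By (A.2), the kernel of $\Lambda^i(\bar x-x)$ is
$$\zeta_w^j(t)+\varsigma\,v_je^{-\gamma t}+O(e^{-ct}/d),\qquad\varsigma=\chi(w)-u_i .$$
This variable is orthogonal to $z_0$. Pair its kernel with (A.3). The term in $\varsigma$ has a coefficient $\asymp\Lambda_*$, and the other terms are $O(\epsilon\Lambda_*)$. Thus $\varsigma=O(\epsilon)$, and the $L^1$ norms of the components of the kernel have a bounded sum.

The variable is also orthogonal to $X^{jq}$, whose kernel at node $l$ is $g_q\mathbf 1_{l=j}+O(e^{-\gamma t}/d)$. This gives $\int g_q\zeta_w^j=O(1/d)$ for all $j\in O$ and all $q$. Hence $w^{jq}=O(1/d)$. Together with $\chi(w)=u_i+O(\epsilon)$, this proves both claims. ∎

Since $\Lambda_*\asymp1/(d\epsilon)$, Lemma 4 and (C.1) yield, for every $w$,
$$|w|\le C\epsilon^{-1/2}\,\|w\cdot Y\|\;|w_{CF}|.\tag{C.2}$$

Call $\xi=w\cdot Y$ *fast* if $\chi(w)=0$. By (A.2), its kernel satisfies
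$$|\varphi^j(t)|\le C\Lambda_*^{-1}\Big(\sum_q|w^{jq}|+\frac{|w|_1}d\Big)e^{-ct}.\tag{C.3}$$
With (C.1), this gives $[\varphi]_1\le C\sqrt\epsilon\,\|\xi\|$. By orthogonality and Lemma 3(a),
$$\mathbb E[\xi x]=\mathbb E[\xi\bar x]=O(\sqrt\epsilon\,\|\xi\|).\tag{C.4}$$
Put $\bar U=\bar x-1$, so that $\|\bar U\|^2=1/\kappa+O(\epsilon)$ by Lemma 3(b). Every element of $\operatorname{span}(1,X)$ can be written as $b_0+b_1\bar U+\xi$ with $\xi$ fast. By (C.4),
$$\|b_0+b_1\bar U+\xi\|^2\asymp b_0^2+b_1^2+\|\xi\|^2.\tag{C.5}$$

### Proof of Theorem 1

We first take $\sigma=1$. On the space $\{w\cdot Y\}$ define
$$\langle U,U'\rangle=\mathbb E[UU'],\qquad D(U,U')=\mathbb E[UU'(x-1)]-\mathbb E[Ux]\,\mathbb E[U'x].$$
Write the MF minimizer as $\ell=\mathbb E\ell+U$. Its normal equations are
$$\langle U,\cdot\rangle+D(U,\cdot)=\langle\bar U,\cdot\rangle,\qquad\mathbb E\ell=1-\langle\bar U,U\rangle .$$

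*The form $D$ is nonnegative.* Let $\nu$ be the intensity measure of the clusters. Let $\dot U$ and $\dot x\ge0$ be the contributions of one cluster to $U$ and $x$. The cumulant formula for Poisson sums gives
$$D(U,U)=\int\dot U^2\dot x\,d\nu-\Big(\int\dot U\dot x\,d\nu\Big)^2 .$$
Since $\int\dot x\,d\nu=1-\mu^i/\Lambda^i\le1$, this is nonnegative by the Cauchy–Schwarz inequality.

*The variable $\bar U$ is almost an eigenvector of $D$.* Let $\varrho=D(\bar U,\bar U)/\|\bar U\|^2$ and
$$e=D(\bar U,\cdot)-\varrho\,\langle\bar U,\cdot\rangle,$$
so that $e(\bar U)=0$. Lemma 3(d) gives $\mathbb E(y-1)^3=2/\kappa^2+O(\epsilon)$. By Lemma 3(b), each of $\varrho$, $r^2$ and $\|\bar U\|^2$ equals $1/\kappa+O(\epsilon)$.

For fast $\xi$, put $b=\mathbb E[\xi x]$ and apply Lemma 3(c) to $F=(\bar x-1)(x-1)$. With (C.4), this yields
$$e(\xi)=b\,\big(2/\kappa-\|\bar U\|^2-\varrho\big)+O(\epsilon^{3/2}\|\xi\|)=O(\epsilon^{3/2}\|\xi\|).$$
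By (C.5), the linear form $e$ has norm $O(\epsilon^{3/2})$.

*General baselines.* Now multiply $\mu$ by any $\sigma>0$. This multiplies $\nu$ and all mean rates by $\sigma$ and, at fixed $w$, divides $\dot U$ and $\dot x$ by $\sigma$. So $\langle\cdot,\cdot\rangle$ and $r^2$ are divided by $\sigma$, the form $D$ is divided by $\sigma^2$, and $w_{CF}$ is unchanged. In particular $L\asymp\sigma/\epsilon$ and $r^2\asymp1/\sigma$.

In terms of the forms at $\sigma=1$, the normal equations for $U=w_{MF}\cdot Y$ become
$$\langle U,\cdot\rangle+\sigma^{-1}D(U,\cdot)=\langle\bar U,\cdot\rangle,\qquad\mathbb E\ell=1-\sigma^{-1}\langle\bar U,U\rangle .$$
Put $\beta_\sigma=1+\varrho/\sigma$ and $Z=\beta_\sigma U-\bar U$. Then
$$\langle Z,\cdot\rangle+\sigma^{-1}D(Z,\cdot)=-e/\sigma.\tag{C.6}$$
Testing against $Z$ and using $D\ge0$ gives $\|Z\|\le C\epsilon^{3/2}/\sigma$. By (C.2),
$$|\beta_\sigma w_{MF}-w_{CF}|\le C|w_{CF}|/L.$$
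Also $(1+r^2)/\beta_\sigma=1+O(\epsilon/(\sigma+\varrho))$, and this error is both $O(1/L)$ and $O(\epsilon)$. The first bound of the theorem follows.

Testing (C.6) against $\bar U$ gives $\beta_\sigma\langle\bar U,Z\rangle=-e(Z)/\sigma$. As $\sigma\beta_\sigma\ge\varrho\ge c$, we get $\langle\bar U,Z\rangle=O(\epsilon^3/\sigma)$. For $L\ge1$, therefore,
$$\beta_\sigma\,\mathbb E\ell=1+\sigma^{-1}\big(\varrho-\|\bar U\|^2-\langle\bar U,Z\rangle\big)=1+O(1/L).$$
Since $w_{NMF}=w_{MF}/\mathbb E\ell$, the second bound follows. ∎

### Proof of Theorem 2

*Step 1: the scalar problem.* Lemma 3(d) gives $\mathbb Ey^{n+1}=(1+n/\kappa)\mathbb Ey^n+O(\epsilon)$, which is the moment recursion of the Gamma law. Consider a sequence with $\epsilon\to0$ along which $\kappa$ converges. By the method of moments and Lemma 2, $(\bar x,x)$ converges in law to $(V,V)$, with all moments bounded.

The convex functions $(a,s)\mapsto\mathcal R(a+s\bar x)$ then converge to the strictly convex function of condition 3. Hence their minimizers eventually exist and converge to its minimizer. Since $\kappa$ stays in a compact subset of $(0,\infty)$, the minimizer $(a,s)$ exists and is uniformly bounded for small $\epsilon$. The claim $s\to s_\kappa$ follows as well. Put $\ell_0=a+s\bar x$.

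*Step 2: the gradient at $\ell_0$.* The derivative of $\mathcal R$ in a direction $U$ is $\mathbb E[UF(\bar x,x)]$, where
$$F(z^1,z^2)=G'(a+sz^1)-z^2H'(a+sz^1).$$
It vanishes for $U=1$ and $U=\bar U$. By Lemma 3(b), $\mathbb E[(y-1)F_0(y)]=O(\epsilon)$. By Lemma 3(d), $\mathbb E[yF_0'(y)]=O(\epsilon)$. Lemma 3(c) and (C.4) then give, for fast $\xi$,
$$\mathbb E[\xi F(\bar x,x)]=O(\epsilon^{3/2}\|\xi\|).\tag{C.7}$$
By (C.5), the gradient has norm $O(\epsilon^{3/2})$.

*Step 3: strong convexity.* The assumption $d\epsilon\le K$ gives $\Lambda_*\ge c$. By (B.2), (C.1) and (C.3), fast variables satisfy $\|\xi\|_4\le C\|\xi\|$. By (C.5), the same holds on all of $\operatorname{span}(1,X)$.

Let $\|\ell-\ell_0\|\le1$ and $\|U\|=1$, and put $E=\{|\ell|\le R,\ x\ge1/R\}$ with $R\ge1$. The Gamma laws have no atom at $0$. So we can fix $R$ such that, for small $\epsilon$,
$$\mathbb E[U^2\mathbf 1_{E^c}]\le\|U\|_4^2\,\mathbb P(E^c)^{1/2}\le\tfrac12 .$$
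On $E$ we have $G''(\ell)-xH''(\ell)\ge(G''-H'')(\ell)/R\ge c$, and elsewhere this quantity is nonnegative. Thus the Hessian of $\mathcal R$ is at least $c/2$ on the unit ball around $\ell_0$.

By Steps 2 and 3, the convex function $\mathcal R$ has a unique minimizer, at distance $O(\epsilon^{3/2})$ from $\ell_0$. Inequality (C.2) concludes the proof. ∎

## Appendix D. Proof of Theorem 3

Now $d$ is fixed, so $\Lambda_*\asymp1/\epsilon$. Put $\eta=(T\epsilon)^{-1/2}$.

Call $M_t(\varphi)$ *basic* if $|\varphi^j(t)|\le C(\epsilon e^{-\gamma t}+\sqrt\epsilon\,e^{-ct})$. Examples are $z-1$ and $(z-y)/\sqrt\epsilon$ for regular $z$, and fast variables of norm one. Basic variables have bounded moments by (B.2). Call $\mathcal F_t$ *tame* if it is a function of a fixed number of basic variables, and this function and its gradient are bounded by a fixed polynomial.

*Step 1: time averages.* For tame $\mathcal F$,
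$$\operatorname{Var}\Big(\frac1T\int_0^T\mathcal F_t\,dt\Big)\le C\eta^2.\tag{D.1}$$
To see this, replace the clusters born before time $0$ by an independent copy. This produces a variable $\mathcal F_t'$ with the law of $\mathcal F_t$ and independent of $\mathcal F_0$.

By (A.1), the replaced clusters have mean intensity at most $C\Lambda_*e^{-\gamma t_+}$ at time $t$. The change in a basic variable at time $t$ therefore has second moment at most
$$C\Lambda_*\int_0^\infty\big(\epsilon^2e^{-2\gamma t'}+\epsilon e^{-2ct'}\big)e^{-\gamma(t-t')_+}\,dt'\le Ce^{-\gamma t}.$$
Hölder's inequality gives $|\operatorname{Cov}(\mathcal F_0,\mathcal F_t)|\le Ce^{-\gamma t/2}$, and (D.1) follows.

Event averages reduce to time averages. Indeed, by the martingale isometry,
$$\Big\|\frac1{T\Lambda^i}\int_0^T\mathcal F_t\,dN^i_t-\frac1T\int_0^Tx_t\mathcal F_t\,dt\Big\|^2\le\frac{C\epsilon}T.\tag{D.2}$$

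*Step 2: fast directions.* Let $F$ and $z$ be as in Lemma 3, and let $\xi=M(\varphi)$ be fast of norm one. Then
$$\operatorname{Var}\Big(\frac1T\int_0^TF(z_t)\,\xi_t\,dt\Big)\le\frac CT.\tag{D.3}$$
The process $(F(z)-F_0(y))\xi$ is $\sqrt\epsilon$ times a tame one. By (D.1) it contributes $O(\epsilon\eta^2)=O(1/T)$, so it suffices to treat $F_0(y)\xi$.

Let $\tilde\varphi(t)=\int_t^\infty\varphi$. The variable $\tilde\xi=M(\tilde\varphi)$ is basic, and $d\tilde\xi=-\xi\,dt+\sum_j\tilde\varphi^j(0)\,dM^j$. Itô's formula gives
$$\int_0^TF_0(y)\,\xi\,dt=-\big[F_0(y)\tilde\xi\,\big]_0^T+\mathcal M_T+\int_0^T\mathcal D_t\,dt,$$
where $\mathcal M$ is a martingale and
$$\mathcal D=-\gamma(y-1)F_0'(y)\tilde\xi+\sum_j\lambda^j\Big\{\big(F_0(y+\delta_j)-F_0(y)-\delta_jF_0'(y)\big)\tilde\xi+\big(F_0(y+\delta_j)-F_0(y)\big)\tilde\varphi^j(0)\Big\}.$$
Recall that $\gamma,\delta_j\asymp\epsilon$, that $\Lambda^j\asymp1/\epsilon$, and that $\tilde\varphi^j(0)=O(\sqrt\epsilon)$. Hence $\mathcal D$ is $\sqrt\epsilon$ times a tame process. The jumps of $\mathcal M$ are also $\sqrt\epsilon$ times tame processes, so $\mathbb E\mathcal M_T^2\le CT$. The boundary term has bounded variance. This proves (D.3).

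*Step 3: the minimizer.* Use coordinates in the basis formed by $1$, $\bar U$ and an orthonormal basis of the fast variables. The derivatives of the contrast with respect to these coordinates are averages of tame processes. Applying (D.1)–(D.3) to these derivatives and using Sobolev's inequality, we see that the estimates hold uniformly over bounded sets of coordinates.

Put $\hat\omega=T\Lambda^i/N_T^i$, which is $1+O_P(\eta)$ by (D.1) and (D.2). The second term of (1) is $\hat\omega$ times an event average of the form in (D.2). So, with probability tending to one, (1) is strongly convex on the unit ball around $\ell_0$, with a fixed constant. Its minimizer over the plane spanned by $1$ and $\bar x$ is
$$\hat\ell_0=\hat a+\hat s\bar x,\qquad(\hat a,\hat s)=(a,s)+O_P(\eta).$$

For fast $\xi$ of norm one, define the deterministic function
$$\psi(a',s',\omega)=\mathbb E\big[\xi\,\{G'(a'+s'\bar x)-\omega xH'(a'+s'\bar x)\}\big].$$
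By (D.2) and (D.3), the derivative of (1) at $\hat\ell_0$ in the direction $\xi$ is $\psi(\hat a,\hat s,\hat\omega)+O_P(T^{-1/2})$. By (C.7), $\psi(a,s,1)=O(\epsilon^{3/2})$. By Lemma 3(a), $\nabla\psi=O(\sqrt\epsilon)$ on bounded sets.

Since $T^{-1/2}=\sqrt\epsilon\,\eta$, the whole gradient of (1) at $\hat\ell_0$ is $O_P(\sqrt\epsilon\,(\epsilon+\eta))$. By strong convexity, the unique minimizer $\hat\ell$ lies within a distance of that order from $\hat\ell_0$.

The fitted couplings are the coefficients of $Y$ in $\hat\ell$, divided by $\hat\omega$. Inequality (C.2) therefore gives the first claim. For MF, (D.1) also shows that $T^{-1}\int_0^T\hat\ell_t\,dt$ is within $O_P(\epsilon+\eta)$ of the mean of the population minimizer, which is bounded away from zero. Dividing by it and applying Theorem 1 gives the second claim. ∎
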